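# Fast Coalescence of the Glauber Dynamics for Independent Sets under a Suitable Update Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Luby and Vigoda analyzed the Glauber dynamics for the hard-core model using the identity coupling, in which all copies of the chain attempt the same move. They reached fugacity $2/(\delta-2)$ on triangle-free graphs of maximum degree $\delta$. We ask how far this coupling can go. For fixed $\delta\ge3$ and fixed $\lambda$ below the tree uniqueness threshold $\lambda_c(\delta)$, we show that every $n$-vertex graph of maximum degree $\delta$ has a periodic update order under which the identity coupling merges all initial states in $O(n\log n)$ updates, with high probability. The order is built for the graph, and the implied constant is very large. We also prove a complementary result on the Luby–Vigoda argument for the usual random order. On bipartite graphs, its potential functions can certify any rate below the spectral gap. On the Petersen graph, none of them works at $\lambda=3$, although $\lambda_c(3)=4$.

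## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\delta\ge3$, and let $\Omega$ be its collection of independent sets. For a fugacity $\lambda>0$, the hard-core measure $\mu$ gives $\sigma\in\Omega$ probability proportional to $\lambda^{|\sigma|}$. The vertices of $\sigma$ are called occupied. An *update* at $v$ tosses a coin that lands heads with probability $q=\lambda/(1+\lambda)$.

- On heads, $v$ is added to $\sigma$, unless one of its neighbors is occupied.
- On tails, $v$ is removed from $\sigma$.

Every update preserves $\mu$. The Glauber dynamics $MC$ updates independent, uniformly random vertices. In the *identity coupling*, copies started from different states use the same vertices and the same coins.

Luby and Vigoda [16] proved that this coupling contracts a well-chosen potential function when $G$ is triangle-free and $\lambda<2/(\delta-2)$. Vigoda [21] extended the bound to all graphs. The dynamics is now known to mix rapidly for all $\lambda$ below

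$$\lambda_c(\delta)=\frac{(\delta-1)^{\delta-1}}{(\delta-2)^{\delta}}\sim\frac e\delta ,$$

but the proofs for general graphs do not analyze this coupling. The argument of [16] has three ingredients: the coupling, the potential function, and the random order of the updates. Which of them keeps it from reaching $\lambda_c$?

Our main result is that the coupling reaches $\lambda_c$ once the order is changed. Fix $\delta$ and $\lambda<\lambda_c(\delta)$. For every $G$ we construct a sweep of $O(n)$ updates such that, with probability at least $1-\epsilon$, all initial states have merged after $\lceil\log_2(n/\epsilon)\rceil$ sweeps (Theorem 4). The same effect is obtained within $O(n\log(n/\epsilon))$ steps of $MC$ by discarding some of its moves, according to a rule that sees neither the coins nor the states (Corollary 5).

Changing only the potential function is not enough. In Section 4 we optimize the argument of [16] over all potential functions. The optimum equals the spectral gap on bipartite graphs. On the Petersen graph, which is triangle-free, the argument fails at a fugacity below $\lambda_c(3)$ (Theorem 6).

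We do not prove coalescence for $MC$ with all of its moves retained. Our constants grow like a tower of exponentials, so Theorem 4 describes the reach of the coupling and does not give a practical sampler.

### 1.1 Related Work on Sampling

Weitz [22] proved correlation decay for $\lambda<\lambda_c(\delta)$. Spectral independence [2] later gave $O(n\log n)$ mixing and a spectral gap of order $1/n$ for $MC$ in this range [7].

Coalescence is a stronger property than mixing, and it is the property needed for coupling from the past [18]. To our knowledge, $2/(\delta-2)$ has remained the best bound for the identity coupling on general graphs, in any order. More is known for special graphs. On bipartite graphs the dynamics is monotone, so coalescence follows from mixing [18]. Efthymiou, Hayes, Štefankovič, Vigoda and Yin [9] approach $\lambda_c$ by coupling when the girth is at least seven and $\delta$ is large. For deterministic orders, Dobrushin's condition covers $\lambda<1/(\delta-1)$ [8].

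Two lines of work are closest to our construction. Chen and Feng [6] sample in near-linear time using single-site updates in a recursively nested order. They bound the distance between distributions and do not study coalescence. Liu, Wang, Yin and Zhou [15] give an exact sampler with constant expected work per vertex for all $\lambda<\lambda_c(\delta)$; see also [17]. Their algorithm combines Weitz's tree with rejection steps and auxiliary coins. Thus exact sampling in this range is known. What is new here is that the plain updates achieve it by sharing their coins.

We borrow several ideas. Section 3.1 arranges updates along Weitz's self-avoiding walk tree. Lemma 1 is a known contraction inequality [14, 22]. Evaluation with a third value "?" comes from bounding chains [12] and percolation games [13]. Lazy evaluation backwards in time follows [1, 10].

### 1.2 Computational Hardness

For $\lambda>\lambda_c(\delta)$ there is no polynomial-time approximate sampler unless $NP=RP$ [11, 19, 20]. Our order can be computed in linear time. Hence, unless $NP=RP$, no efficiently computable order can extend Theorem 4 past $\lambda_c(\delta)$. We do not treat $\lambda=\lambda_c(\delta)$.

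## 2 Machinery

In Sections 2 and 3 we fix $\delta$ and $\lambda<\lambda_c(\delta)$. A *constant* depends only on these two numbers. We write $\Gamma(v)$ for the set of neighbors of $v$. A ball of radius $s$ has at most $\delta^{s+1}$ vertices.

### 2.1 Background

Let $f(z)=\lambda z/(1+\lambda z)$. The assumption on $\lambda$ enters only through the following inequality.

**Lemma 1** [14, 22] *There is a constant $\theta\in(0,1)$ with the following property. If $s\le\delta-1$, $p_1,\dots,p_s\in[0,1]$ and $p=f(\prod_j(1-p_j))$, then $\sum_j\sqrt{p\,p_j}\le\theta$.*

**Proof.** Put $d=\delta-1$, pad the list with zeros to length $d$, and let $x$ be its mean. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the square of the sum is at most $d^2x\,f((1-x)^d)$. This is less than one exactly when

$$\lambda(1-x)^d(d^2x-1)<1 .$$

On $[0,1]$ the left side is largest at $x=1/d$, where it equals $\lambda/\lambda_c(\delta)$. Compactness gives $\theta$. □

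### 2.2 Coupling

Given a sequence of updates and their coins, we say that $v$ is *settled* if its final status, occupied or not, is the same for all initial states. We bound the probability that $v$ is unsettled by counting how much of the initial state must be read to find its final status.

A *routine* with block $B\subseteq V$ and center $u\in B$ is a fixed finite sequence of updates at vertices of $B$. Let $B^+$ consist of $B$ and its neighbors. The outcome on $B$ depends only on the coins and on the initial state restricted to $B^+$.

A *reader* for the routine is a deterministic algorithm that sees the coins, adaptively reads the initial statuses of distinct vertices of $B^+$, and returns the final status of $u$. It must be correct for every initial independent set. Let $Q_\sigma(x)$ be the probability, over the coins, that it reads $x$ when the initial state is $\sigma$.

A routine with a reader acts on weights $W:V\to[0,\infty)$ by

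$$(TW)(x)=\begin{cases}\max_{\sigma\in\Omega}\sum_{y}Q_\sigma(y)W(y)&\text{if }x=u,\\ \sum_{y\in B^+}W(y)&\text{if }x\in B\setminus\{u\},\\ W(x)&\text{if }x\notin B.\end{cases}$$

**Lemma 2** *Perform routines $1,\dots,m$ in turn, with independent coins. Let $T_j$ be the operator of routine $j$, and put $W_0\equiv1$ and $W_j=T_jW_{j-1}$. Then each vertex $v$ is unsettled with probability at most $W_m(v)$.*

**Proof.** Fix an initial state $X_0$, and let $X_j$ be the state after routine $j$. Write $B_j$ and $u_j$ for its block and center. A routine is *opened* once its coins have been inspected. The following procedure $\mathrm{Ask}(j,x)$ returns the status of $x$ in $X_j$.

- If $j=0$, read $x$ in $X_0$.
- If $x\notin B_j$, call $\mathrm{Ask}(j-1,x)$.
- If $x\in B_j\setminus\{u_j\}$, call $\mathrm{Ask}(j-1,y)$ for every $y\in B_j^+$. Then open the routine, simulate it, and store the status of $u_j$.
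- If $x=u_j$ and the routine is already opened, return the stored status. Otherwise open it and run its reader, answering a request for $y$ by $\mathrm{Ask}(j-1,y)$. Store the result.

The index decreases along the recursion. So when a call with index $j$ begins, every earlier call with that index has finished, and the stored status is available when needed.

We claim that, conditional on everything seen before a call $\mathrm{Ask}(j,x)$, the expected number of reads of $X_0$ during the call is at most $W_j(x)$. We use induction on $j$. The only case that is not immediate is $x=u_j$ with routine $j$ unopened.

In that case, apply the induction hypothesis at each request of the reader. The conditional expected cost is at most the conditional expectation of $\sum_yW_{j-1}(y)$, summed over the requested vertices. These are the vertices that the reader requests on input $X_{j-1}$. The coins of routine $j$ have not been inspected, so conditionally they have their original law and are independent of $X_{j-1}$. The expectation is therefore at most $(T_jW_{j-1})(u_j)$, proving the claim.

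If $\mathrm{Ask}(m,v)$ reads nothing from $X_0$, then it runs identically for every initial state, and $v$ is settled. Markov's inequality completes the proof. □

## 3 Analysis of the Ordered Dynamics

We first build a routine whose center rarely needs information from far away. This routine gives no useful guarantee at the other vertices of its block. We then nest such routines so that the other vertices are repaired before they are used again.

**Lemma 3** *There is a constant $A$ with the following property. For all $B\subseteq V$, $u\in B$ and $\eta>0$, there is a routine with block $B$ and center $u$, of length bounded in terms of $|B|,\eta,\delta,\lambda$, and a reader for it, such that for all $\sigma\in\Omega$ and integers $\ell\ge0$,*

$$\sum_{x\in B}Q_\sigma(x)\le\eta,\qquad \sum_{x\notin B,\ \mathrm{dist}(u,x)>\ell}Q_\sigma(x)\le A\theta^\ell+\eta .$$

The proof occupies Sections 3.1 and 3.2.

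### 3.1 A Routine for One Vertex

Let $\rho$ be a large integer. For $w\in\Lambda\subseteq B$, list the neighbors of $w$ in $\Lambda$ as $w_1,\dots,w_s$ in a fixed order, and put $\Lambda_j=\Lambda\setminus\{w,w_1,\dots,w_{j-1}\}$. The *call* $S(w,\Lambda)$ consists of $\rho$ *rounds*. Each round does the following.

- Perform $S(w_1,\Lambda_1),\dots,S(w_s,\Lambda_s)$ in turn.
- Update $w$.

Our routine is $S(u,B)$. It is a fixed sequence of vertices, and it contains at most $(\delta\rho+1)^{|B|}$ calls, each with $\rho$ coins of its own.

A call is *bad* if all of its own coins are heads. Choose $\rho$ so that

$$(\delta+1)|B|\,(\delta\rho+1)^{|B|}q^\rho\le\eta .$$

If some call is bad, the reader reads all of $B^+$ and simulates the routine. This contributes at most $\eta$ to each sum in Lemma 3. Suppose now that no call is bad.

The rounds of a call that follow its last tail are *live*. Form a tree with root $S(u,B)$, in which the children of a call are the sub-calls in its live rounds. A call at $w$ is *blocked* if $w$ has a neighbor in $\sigma\setminus B$, where $\sigma$ is the initial state. Assign values from the leaves upward:

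- A live round has value 1 if all of its sub-calls have value 0. Otherwise it has value 0.
- A call has value 1 if it is not blocked and some live round has value 1. Otherwise it has value 0.

We claim that if $B\setminus\Lambda$ is unoccupied when a call $S(w,\Lambda)$ of the tree begins, then $w$ is occupied at its end exactly when the call has value 1. We use induction on $|\Lambda|$.

Nothing outside $\Lambda$ changes during the call. The last tail leaves $w$ unoccupied. All later coins at $w$ are heads, so once $w$ is occupied it stays occupied. Consider a live round that begins with $w$ unoccupied. It adds $w$ exactly when the call is not blocked and $w_1,\dots,w_s$ are all unoccupied at the end of the round.

The vertex $w_j$ is not touched after its own sub-call. Moreover, if the first $j-1$ sub-calls leave their vertices unoccupied, then the $j$th begins with $B\setminus\Lambda_j$ unoccupied, and the induction hypothesis applies to it. Hence $w_1,\dots,w_s$ all end unoccupied exactly when all the sub-calls have value 0. This proves the claim. In particular, the value of the root is the final status of $u$.

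The reader finds this value by increasing a cutoff $\ell=0,1,2,\dots$. At cutoff $\ell$, every call at depth $\ell$ is given the value "?", and shallower calls and rounds are evaluated as follows.

- A round has value 0 if some sub-call has value 1. It has value 1 if all sub-calls have value 0. Otherwise it has value "?".
- A blocked call has value 0. An unblocked call has value 1 if some live round has value 1, and value 0 if all live rounds have value 0. Otherwise it has value "?".

A value 0 or 1 persists at all larger cutoffs and agrees with the true value. Let $R_\ell$ be the set of calls at depth $\ell$ whose path to the root consists entirely of calls and rounds with value "?". If $R_\ell$ is empty, then the root has value 0 or 1, and the reader stops.

Otherwise, for each call in $R_\ell$, the reader reads the neighbors of its vertex that lie outside $B$. This suffices to compute $R_{\ell+1}$. Indeed, the "?"-cluster of the root can change only through the calls in $R_\ell$, because everything else attached to the cluster already has a permanent value.

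At cutoff $\ell$ the reader reads at most $\delta|R_\ell|$ vertices. They lie outside $B$ and within distance $\ell+1$ of $u$. So Lemma 3 will follow by summing a geometric series, once we show that

$$E\big[\,|R_\ell|\,;\ \text{no call is bad}\,\big]\le A_0\theta^\ell \tag{1}$$

for a constant $A_0$.

### 3.2 The Cost of Reading

Extend every call backwards by infinitely many fictitious rounds, with fresh coins and sub-calls. This changes nothing when no real call is bad, so it suffices to bound $E|R_\ell|$ in the extended tree.

The number $N$ of live rounds of a call now satisfies $\Pr[N=j]=(1-q)q^j$, and different sub-calls are independent. We have

$$E[N]=\lambda,\qquad E[1-(1-z)^N]=f(z),\qquad E[N(1-z)^{N-1}]=f'(z).$$

Fix $\sigma$ and $\ell$. The *height* of a call is $\ell$ minus its depth. For a call $S(w,\Lambda)$ of a given height, define three numbers:

- $L$ is the probability that its value is 1;
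- $U$ is the probability that its value is not 0;
- $I$ is the expected number of calls of height 0 joined to it by a path of values "?".

At height 0 we have $(L,U,I)=(0,1,1)$. At positive height we have $L\le U\le q$, and a blocked call has $L=U=I=0$. For an unblocked call of positive height, use a subscript $j$ for the sub-call $S(w_j,\Lambda_j)$. Then

$$L=f\Big(\prod_j(1-U_j)\Big),\qquad U=f\Big(\prod_j(1-L_j)\Big).$$

A path of values "?" through a given sub-call requires that no other live round has value 1, and that no other sub-call in the same round has value 1. By independence,

$$I\le f'\Big(\prod_j(1-U_j)\Big)\sum_jI_j\prod_{i\ne j}(1-L_i)=\frac{(1-L)^2\,U}{1-U}\sum_j\frac{I_j}{1-L_j}. \tag{2}$$

Every call other than the root has $s\le\delta-1$, since its parent's vertex has been removed. We consider these calls first.

We begin by showing that $U$ and $L$ are close. Let $g(p)=\operatorname{artanh}\sqrt p$. If $p=f(\prod_j(1-p_j))$, then differentiation gives

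$$\frac{\partial g(p)}{\partial g(p_j)}=-\sqrt{p\,p_j}.$$

By Lemma 1 and the mean value theorem, at heights $h\ge2$ we have

$$g(U)-g(L)\le\theta\max_j\,[g(U_j)-g(L_j)].$$

Hence $g(U)-g(L)\le e_h$ at every height $h\ge1$, where $e_h=g(q)\theta^{h-1}$. It follows that $\sqrt U-\sqrt L\le e_h$ and $U-L\le2e_h$.

At positive heights put $J=I/(\sqrt U(1-U))$, with $J=0$ for blocked calls. For $h\ge2$, inequality (2) gives

$$J\le\Big(\frac{1-L}{1-U}\Big)^2\Big(\sum_j\sqrt{U\,U_j}\Big)\max_jJ_j .$$

We bound the first two factors. Since $1-U\ge1/(1+\lambda)$,

$$\frac{1-L}{1-U}\le1+2(1+\lambda)e_h .$$

By Lemma 1,

$$\sum_j\sqrt{U\,U_j}\le\sum_j\sqrt{U\,L_j}+\delta e_{h-1}\le\theta+\delta e_{h-1}.$$

Thus $J\le\theta(1+c\,\theta^h)\max_jJ_j$ for a constant $c$.

An unblocked call of height 1 has $U=q$ and $I\le\delta\lambda$, so its $J$ is bounded by a constant. The product $\prod_h(1+c\,\theta^h)$ converges. Therefore $I\le J\le A_1\theta^h$ at every height $h\ge1$, for a constant $A_1$.

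Finally, the root satisfies $I\le\lambda\sum_jI_j$ when $\ell\ge1$, with at most $\delta$ terms, and $I=1$ when $\ell=0$. This proves (1), and with it Lemma 3. □

### 3.3 The Update Order

Choose an integer $r\ge1$ with $A\theta^r\le1/16$. Greedily partition $V$ into $k=\delta^{r+1}$ classes $V_1,\dots,V_k$, so that distinct vertices of one class are at distance greater than $r$. Write $V_{<i}$, $V_{\ge i}$ and so on for unions of classes.

For $i=k+1,k,\dots,1$ we construct a sequence $\mathcal S_i$ of routines, with all blocks inside $V_{\ge i}$, and a constant $K_i$. They will have the following property.

> $(P_i)$ If $W\le a$ on $V_{<i}$ and $W\le b$ on $V_{\ge i}$, then applying the operators of $\mathcal S_i$ gives weights at most $K_ia+b/2$ on $V_{\ge i}$.

The weights on $V_{<i}$ are unchanged by $\mathcal S_i$. We start with $\mathcal S_{k+1}$ empty and $K_{k+1}=1$.

Suppose that $\mathcal S_{i+1}$ is given, and put $K=2K_{i+1}$. Choose constants $R,D,M,\eta$, in this order, so that

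$$(K+1)A\theta^R\le\frac1{16},\qquad D=\delta^{R+2},\qquad 2^{-M}D(K+1)\le\frac12,\qquad \eta=\frac1{16(K+1)}.$$

A *cleaning* consists of $M$ repetitions of $\mathcal S_{i+1}$. By $(P_{i+1})$, if $W\le a'$ on $V_{\le i}$ and $W\le b'$ on $V_{>i}$, then after a cleaning

$$W\le Ka'+2^{-M}b'\quad\text{on }V_{>i}. \tag{3}$$

For $u\in V_i$, take the routine of Lemma 3 with center $u$, parameter $\eta$ and block

$$B_u=\{u\}\cup\{x\in V_{>i}:\mathrm{dist}(u,x)\le R\}.$$

Note that $|B_u^+|\le D$. Greedily split $V_i$ into $\delta^{2R+2}$ *batches*, possibly empty, whose vertices are at mutual distance greater than $2R+1$. For distinct $u,u'$ in a batch, $B_u$ is disjoint from $B_{u'}^+$, so their routines do not interact. A *pass* takes the batches in turn. For each batch it performs the routines of that batch and then one cleaning.

Suppose that $W\le a$ on $V_{<i}$, that $\beta\ge8Da$, and that before some batch

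$$W\le\beta\ \text{ on }V_i,\qquad W\le(K+1)\beta\ \text{ on }V_{>i}. \tag{4}$$

We bound the new weight of a center $u$ in this batch. By Lemma 3, the reads of its reader contribute as follows.

- Vertices of $V_{<i}$ contribute at most $Da\le\beta/8$.
- Vertices of $V_i\setminus\{u\}$ lie outside $B_u$ at distance greater than $r$. They contribute at most $(A\theta^r+\eta)\beta\le\beta/8$.
- Vertices of $V_{>i}\setminus B_u$ lie at distance greater than $R$. They contribute at most $(A\theta^R+\eta)(K+1)\beta\le\beta/8$.
- Vertices of $B_u$ contribute at most $\eta(K+1)\beta\le\beta/16$.

So the new weight of $u$ is at most $\beta/2$. It does not change again during the pass, because $u$ lies in no other block of the pass.

The routines of the batch may raise the weights on $V_{>i}$ to $D(K+1)\beta$. By (3), the cleaning brings them down to $K\beta+\beta/2$. Thus (4) holds again before the next batch.

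After the last batch, the weights on $V_{\le i}$ are all at most $\beta/2$. The last cleaning then leaves weights at most $K\beta/2+\beta/2$ on $V_{>i}$. Therefore one pass turns (4) into the same statement with $\beta/2$ in place of $\beta$.

Let $\mathcal S_i$ consist of $p$ passes, where $2^p\ge2(K+1)$. Given $a$ and $b$ as in $(P_i)$, start with $\beta=b+2^{p+3}Da$. Then (4) holds initially, and the current value of $\beta$ is at least $8Da$ in every pass. At the end, the weights on $V_{\ge i}$ are at most

$$(K+1)2^{-p}\beta\le\frac b2+2^{p+2}Da .$$

This is $(P_i)$ with $K_i=2^{p+2}D$.

For $i=1$ we may take $a=0$, so each repetition of $\mathcal S_1$ halves the largest weight. Within a batch, the $j$th updates of the different routines take place at distinct, non-adjacent vertices. We may perform them together without changing the outcome. All lengths and repetition counts are bounded by constants, and the greedy partitions take linear time. Lemma 2 now gives our main theorem.

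**Theorem 4** *For every $\delta\ge3$ and $0<\lambda<\lambda_c(\delta)$ there is a constant $C$ with the following property. Every $n$-vertex graph of maximum degree at most $\delta$ has independent sets $Y_1,\dots,Y_C$, computable in time $O(n)$, such that the following holds. Let a sweep update the vertices of $Y_1$, then those of $Y_2$, and so on. Under the identity coupling, each vertex is unsettled after $t$ sweeps with probability at most $2^{-t}$.*

*In particular, with probability at least $1-\epsilon$, all initial independent sets have merged after $Cn\lceil\log_2(n/\epsilon)\rceil$ updates.*

The order can also be extracted from the moves of $MC$.

**Corollary 5** *For fixed $\delta\ge3$ and $0<\lambda<\lambda_c(\delta)$, and every graph of maximum degree at most $\delta$, there is a rule for discarding moves of $MC$ that depends only on the vertices chosen so far and has the following property. For $0<\epsilon\le1/2$, with probability at least $1-\epsilon$, the retained moves merge all initial states within $O(n\log(n/\epsilon))$ steps of $MC$.*

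**Proof.** List the updates of infinitely many sweeps. The *predecessors* of an entry at $v$ are the latest earlier entries at $v$ and at each neighbor of $v$. An entry is *ready* if it has not been performed and all its predecessors have been.

When $MC$ chooses $v$, perform the ready entry at $v$ using the coin of $MC$. If there is none, discard the move. Updates at distinct non-adjacent vertices commute, so Theorem 4 applies as soon as the first $t=\lceil\log_2(2n/\epsilon)\rceil$ sweeps are complete.

A chain of predecessors within these sweeps has at most $h=Ct$ entries, and there are at most $nh(\delta+1)^h$ such chains. The completion time is the sum, along one of them, of the times that its entries spend ready. Along a fixed chain these times are independent and geometric with mean $n$. Each such time $Z$ satisfies $E[e^{Z/(2n)}]\le2$. So the completion time exceeds $2nx$ with probability at most $nh(2\delta+2)^he^{-x}$. This is at most $\epsilon/2$ for some $x=O(\log(n/\epsilon))$. □

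## 4 Limits of Potential Functions

We now return to $MC$ with all of its moves, and allow any $\lambda>0$. A *pair* $(\sigma,v)$ consists of $\sigma\in\Omega$ and $v\notin\sigma$ such that $\sigma+v:=\sigma\cup\{v\}$ is independent.

The argument of [16] assigns a length $\phi(\sigma,v)>0$ to each pair and applies path coupling [4] to the resulting path metric. When a neighbor $w$ of $v$ enters only one copy, the distance between $\sigma+w$ and $\sigma+v$ is bounded by $\phi(\sigma,w)+\phi(\sigma,v)$. The resulting bound on the expected change in distance is $(H\phi)(\sigma,v)/(n(1+\lambda))$, where

$$\begin{aligned}(H\phi)(\sigma,v)={}&-(1+\lambda)\phi(\sigma,v)+\lambda\sum_{w}\phi(\sigma,w)\\&+\sum_{x\in\sigma}[\phi(\sigma-x,v)-\phi(\sigma,v)]+\lambda\sum_{y}[\phi(\sigma+y,v)-\phi(\sigma,v)].\end{aligned}$$

Here $w$ ranges over the neighbors of $v$ with no neighbor in $\sigma$, and $y$ ranges over the vertices that can be added to $\sigma+v$.

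The best rate that this argument can certify is

$$\kappa=\sup\{a:\ H\phi\le-a\phi\ \text{ for some }\phi>0\},$$

and the argument succeeds exactly when $\kappa>0$. Let $\gamma$ be the spectral gap of $MC$.

**Theorem 6** *For every graph and every $\lambda>0$ we have $\kappa\le n(1+\lambda)\gamma$, with equality if the graph is bipartite. For the Petersen graph at $\lambda=3$ we have $\kappa\le0$.*

The bipartite case uses standard ideas on efficient monotone couplings [5] and on building a metric from the future of a coupling [3]. Combined with [7], it shows that $\kappa$ is at least a positive constant on bipartite graphs of maximum degree $\delta$, for every fixed $\lambda<\lambda_c(\delta)$.

**Proof.** The off-diagonal entries of $H$ are nonnegative. This gives the following principle.

> If $\psi\ge0$ is not identically zero and $H\psi\ge-b\psi$, then $\kappa\le b$.

To see this, suppose $H\phi\le-a\phi$ with $\phi>0$, and let $m=\max\psi/\phi$. The function $m\phi-\psi$ is nonnegative and vanishes at some pair. At that pair, $0\le H(m\phi-\psi)\le(b-a)\psi$ and $\psi>0$. Hence $a\le b$.

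Let $P$ be the transition matrix of $MC$, and put $\mathcal L=n(1+\lambda)(P-\mathrm{Id})$ and $\gamma'=n(1+\lambda)\gamma$. For $F:\Omega\to\mathbb R$, write $\nabla F(\sigma,v)=F(\sigma+v)-F(\sigma)$. Comparing the two copies move by move gives

$$\nabla\mathcal LF=H^-\nabla F,$$

where $H^-$ is $H$ with the sign of the sum over $w$ reversed. Take $F$ to be an eigenfunction of $\mathcal L$ with eigenvalue $-\gamma'$. The triangle inequality gives $H|\nabla F|\ge-\gamma'|\nabla F|$, and so $\kappa\le\gamma'$.

Suppose that $G$ is bipartite, and let $s_v=\pm1$ according to the side of $v$. Put $\nabla^sF(\sigma,v)=s_v\nabla F(\sigma,v)$. Adjacent vertices have opposite signs, so $\nabla^s\mathcal L=H\nabla^s$. The function $F(\sigma)=\sum_{v\in\sigma}s_v$ has $\nabla^sF\equiv1$. Therefore

$$e^{tH}\mathbf 1=\nabla^se^{t\mathcal L}F=O(e^{-\gamma't}).$$

For $a<\gamma'$, the function $\phi=\int_0^\infty e^{at}e^{tH}\mathbf 1\,dt$ is finite and positive, and it satisfies $H\phi=-a\phi-\mathbf 1$. Thus $\kappa=\gamma'$.

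Finally, let $G$ be the Petersen graph. Deleting $v$ and its neighbors leaves a hexagon, and each neighbor of $v$ is adjacent to two opposite vertices of the hexagon. So there are five types of pairs $(\sigma,v)$, according to the position of $\sigma$ in the hexagon.

When $|\sigma|=2$, the vertices that can be added to $\sigma$ form a path on three vertices. The type is $c$ below if $v$ is the center of this path, and $e$ if $v$ is an end. Let $\psi$ depend only on the type. At $\lambda=3$ we obtain the following values.

| Type | $\sigma$ | $\psi$ | $H\psi$ |
|---|---|---|---|
| $0$ | empty | 138 | $-13\psi_0+18\psi_1=6$ |
| $1$ | one vertex | 100 | $-8\psi_1+\psi_0+3\psi_c+6\psi_e=4$ |
| $c$ | two opposite vertices | 96 | $-6\psi_c+2\psi_1+6\psi_e=2$ |
| $e$ | two vertices at distance two | 63 | $-9\psi_e+2\psi_1+3\psi_c+3\psi_3=2$ |
| $3$ | three vertices | 27 | $-7\psi_3+3\psi_e=0$ |

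Since $H\psi\ge0$, we conclude that $\kappa\le0$. □

The obstruction concerns the argument of [16], including its use of the triangle inequality. It does not show that the coupling itself is slow.

## 5 Comments on the Random Order

Two questions remain open. The first is whether the identity coupling for $MC$, with no moves discarded, coalesces in $O(n\log n)$ steps on every graph of maximum degree $\delta$ when $\lambda<\lambda_c(\delta)$.

The second is whether the obstruction in Theorem 6 becomes negligible at large degrees. Triangles must be excluded here, since on the complete graph $K_{\delta+1}$ we have $H\mathbf 1=(\delta-1)\lambda-1$. On a triangle-free graph, let $\phi(\sigma,v)$ be one plus $\lambda$ times the number of neighbors of $v$ that have no neighbor in $\sigma$. Direct substitution gives

$$(H\phi)(\sigma,v)=\lambda\,\big|\{w\in\Gamma(v):|\Gamma(w)\cap\sigma|=1\}\big|-(1+\lambda).$$

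A Poisson random variable equals one with probability at most $1/e$. This suggests that $\kappa>0$ on all triangle-free graphs when $\lambda\le(e-o(1))/\delta$. We have not proved this.
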